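# A One-Potential Proof of the Regret Bound for Self-adapting Robust Pricing

Claude

*Autonomous unpublished manuscript*

We revisit dynamic pricing with finitely many candidate demand models and price changes at fixed dates. For this setting, Chen, Nadarajah, Pakiman, and Jasin (2020) bound the regret of their adaptively-robust-learning (ARL) policy by twice the largest per-customer loss, times the number of customers who arrive before a demand identification period. Their proof combines a martingale Bernstein inequality, a high-probability identification theorem, and a union bound. We give a short proof that invokes none of these. It uses one nonnegative potential, which has mean at most one and is large whenever a wrong model survives past the identification period. The proof needs no additional assumption and lowers the factor 2 to $1+1/T$, where $T$ is the number of periods.

*Key words:* dynamic pricing, demand learning, ambiguity sets, regret, potential function

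*History:* January 2027.

## 1. Introduction

We consider a seller who posts one price per period and knows only that the true demand model lies in a finite list. Many customers may arrive in a period, so one wrong price can be costly. The ARL policy of Chen et al. (2020) keeps the models whose predicted mean demand is close to observed sales, and prices against the worst of them. Its main guarantee, their Theorem 3, bounds regret in terms of the arrival pattern.

The original proof first shows that the true model is identified with high probability, and then converts this probability into revenue. We bound the revenue loss on every sample path by a quantity whose expectation is easy to control.

### 1.1. Contributions

1. We prove the regret bound directly from the assumptions, in three short steps (Theorem 1). The proof uses no tail inequality and estimates the probability of no event.
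2. We recover the identification guarantees from the same potential, uniformly over time and at the original confidence level (Corollary 1).
3. We show that the regret bound itself implies Bernstein's tail bound for independent, identically distributed noise (Proposition 1). Hence the one exponential estimate that we retain cannot be replaced by a variance bound.

The first contribution does not depend on the other two.

### 1.2. Novelty and Related Literature

The closest work is Chen et al. (2020), which contains the only earlier proof of this theorem that we know. The model, the policy, the division of the horizon at the identification period, and the comparison of errors with half the separation constant are theirs. All references to their results use the November 2020 version. A later version (Pakiman et al. 2025) studies a different algorithm, with price-specific data sets and a weaker identifiability condition, which we do not treat.

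When the price can change after every customer, bounded regret is known for finitely many well-separated models (Tehrani et al. 2012; Cheung et al. 2017, Proposition 1). Tehrani et al. obtain it by applying Hoeffding's inequality and adding up per-period error probabilities.

Our tools are classical. The exponential-moment method goes back to Bernstein and to Chernoff (1952). It also underlies the inequality that Chen et al. quote from Wainwright (2015), and our exponent is the one that this method selects at half the separation constant. Working directly with an exponential supermartingale follows Ville (1939) and Howard et al. (2020). The hyperbolic cosine is a familiar potential in balancing games (Spencer 1977, Bansal and Spencer 2019). We claim no new probabilistic inequality. What we add is the observation that the ARL loss can be charged directly to one such potential, which makes the intermediate results unnecessary.

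## 2. Problem Formulation

There are $T$ periods, indexed by $t\in[T]:=\{1,\dots,T\}$, and a finite price set $\mathcal P$. Period $t$ has a fixed number $N_t$ of customers. Let
$$n_t:=\sum_{j<t}N_j,\qquad M:=n_{T+1}.$$
In period $t$, the seller chooses $p_t\in\mathcal P$ using past data and then observes demands $D_{t1},\dots,D_{tN_t}$. Given the past and $p_t$, these are independent copies of a random variable $D_t(p_t)$.

Each parameter $\theta$ in a finite set $\Theta$ specifies a mean demand $\mu_t(p;\theta)$ and a per-customer revenue $r_t(p;\theta):=p\,\mu_t(p;\theta)$. The true parameter $\theta^0\in\Theta$ satisfies $\mathbb E[D_t(p)]=\mu_t(p;\theta^0)$. We use the three assumptions of Chen et al. (2020), with the convention $1/0=\infty$.

**Assumption 1.** There are $v,b\ge0$, not both zero, such that for all $t$, $p$, and $|s|<1/b$,
$$\mathbb E\exp\big(s[D_t(p)-\mu_t(p;\theta^0)]\big)\le\exp(s^2v^2/2).\tag{1}$$

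When $b>0$, Fatou's lemma extends (1) to $s=\pm1/b$.

**Assumption 2.** There is $c>0$ such that, for each $\theta\ne\theta^0$, the difference $\mu_t(p;\theta)-\mu_t(p;\theta^0)$ is either at least $c$ for all $(t,p)$ or at most $-c$ for all $(t,p)$.

For $g>0$, let $\Psi(g):=\min\{g^2/(8v^2),\,g/(4b)\}$. We abbreviate $\Psi:=\Psi(c)$, so that
$$8v^2\Psi\le c^2,\qquad 4b\Psi\le c.\tag{2}$$

**Assumption 3.** The number $L:=\log(2MT\Psi)$ is at least 1.

**Remark 1.** Chen et al. print (1) without subtracting the mean, but use the centered form in their proofs. The uncentered inequality forces the mean to be zero and therefore implies (1). Our results thus cover both readings.

The per-customer loss in period $t$ is $\Delta_t:=\max_p r_t(p;\theta^0)-r_t(p_t;\theta^0)$. It lies in $[0,K_1]$, where
$$K_1:=\max_{t,p,p'}|r_t(p;\theta^0)-r_t(p';\theta^0)|.$$
The regret of a policy $\pi$ is
$$\mathrm{Reg}(\pi):=\sum_{t=1}^T N_t\,\mathbb E[\Delta_t].$$
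In the notation of Chen et al., this is $\text{CI-R}(\pi^{CI})-\text{CI-R}(\pi)$.

## 3. Adaptively Robust Learning via a Potential

This section contains the main result. We recall the policy in §3.1, introduce the potential and state the regret bound in §3.2, and turn to identification in §3.3. Proofs appear in the Electronic Companion.

### 3.1. Ambiguity Sets and the ARL Policy

The cumulative prediction error of a model and its distance from the data are
$$\chi_t(\theta):=\sum_{j<t}\sum_{i=1}^{N_j}\big(\mu_j(p_j;\theta)-D_{ji}\big),\qquad \xi_t(\theta):=\frac{|\chi_t(\theta)|}{n_t}.$$
The ambiguity set is $\mathcal U_t:=\Theta$ while $n_t=0$. Afterwards, it is
$$\mathcal U_t:=\{\theta\in\Theta:\xi_t(\theta)\le\Phi_t\}\cup\{\hat\theta_t\},\qquad \Phi_t:=\max\left\{\sqrt{\frac{2v^2L}{n_t}},\ \frac{2bL}{n_t}\right\},\tag{3}$$
where $\hat\theta_t$ minimizes $\xi_t$ over $\Theta$. The policy $\pi^{ARL}$ posts
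$$p_t\in\arg\max_{p\in\mathcal P}\ \min_{\theta\in\mathcal U_t}r_t(p;\theta).$$
All ties may be broken arbitrarily.

**Definition 1.** The *demand identification period* $\tilde t$ is the first $t\in[T]$ with $n_t\ge L/\Psi$. If there is no such period, then $\tilde t:=T+1$.

### 3.2. Potential and Regret Bound

Our potential is
$$W_t:=e^{-\Psi n_t}\cosh(\lambda S_t),\qquad\text{where } S_t:=\chi_t(\theta^0),\quad\lambda:=4\Psi/c.\tag{4}$$
It is used only in the analysis. With this choice of $\lambda$, each customer multiplies the mean of $e^{\pm\lambda S_t}$ by at most $e^{\Psi}$. A wrong model, on the other hand, can survive past $\tilde t$ only if $e^{\lambda|S_t|}$ has grown at the rate $e^{2\Psi}$ per customer. The gap between these two rates gives the result.

**Theorem 1 (Regret of the ARL Policy).** *Under Assumptions 1–3,*
$$\mathrm{Reg}(\pi^{ARL})\ \le\ \Big(1+\frac1T\Big)K_1\sum_{j=1}^{\tilde t-1}N_j\ \le\ 2K_1\sum_{j=1}^{\tilde t-1}N_j.$$

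The outer inequality is Theorem 3 of Chen et al. (2020).

The proof uses one property of the policy: its price is optimal when $\mathcal U_t=\{\theta^0\}$. The follow-the-leader policy, which prices optimally for $\hat\theta_t$, also has this property. Both regrets therefore lie in $[0,(1+1/T)K_1n_{\tilde t}]$. The two expected revenues differ by at most the length of this interval, which gives their Proposition 3.

### 3.3. Evolution of the Ambiguity Sets

For $g>0$, let $\Theta_g$ be the set of parameters $\theta\neq\theta^0$ that satisfy the condition in Assumption 2 with $g$ in place of $c$.

**Corollary 1.** *Suppose Assumptions 1–3 hold, and fix any policy and any $g>0$. With probability at least $1-1/(MT\Psi)$, we have $\mathcal U_t\cap\Theta_g=\emptyset$ simultaneously for all $t\in[T]$ with $n_t\ge L/\Psi(g)$.*

Taking $g=c$ gives $\mathcal U_t=\{\theta^0\}$ for all $t\ge\tilde t$ at once. Theorem 1 of Chen et al. gives this confidence level for one period at a time. Larger values of $g$ give the progressive elimination in their Theorem 2, provided that distances between models are measured in mean demand. Their proof uses the distances in this sense, although their definition is written in terms of revenue.

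## 4. Comparison of the Two Proofs

The following table shows what replaces each part of the original argument.

| Chen et al. (2020) | Proof of Theorem 1 |
|---|---|
| Verify that period totals are sub-exponential martingale differences | Condition once per period |
| Quote a martingale Bernstein inequality, whose proof optimizes an exponent in two regimes | Use one explicit exponent, with no regimes |
| Prove a high-probability identification theorem | Keep only its deterministic triangle inequality |
| Take a union bound over periods and split on the resulting event | Sum a pathwise bound |

The smaller constant is a by-product of omitting the union bound. It could also be obtained by applying the original identification theorem period by period.

One may ask whether the exponential estimate can be removed too, for instance by using Chebyshev's inequality. The next result shows that the regret bound forces exponential tails at the full rate $\Psi$.

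**Proposition 1 (The Regret Bound Implies Bernstein's Bound).** *Fix $c>0$ and $v,b\ge0$, not both zero. Let $X_1,X_2,\dots$ be independent copies of a mean-zero random variable $X$, which is not assumed to satisfy (1). Suppose that $\mathrm{Reg}(\pi^{ARL})\le2K_1n_{\tilde t}$ on every two-period instance that satisfies Assumptions 2 and 3 and has additive demand noise distributed as $X$. Then, for all $n\ge1$,*
$$\mathbb P(X_1+\dots+X_n>cn/2)\le e^{-n\Psi}.$$

## 5. Conclusion

The ARL regret bound follows from two properties of one potential: its mean is at most one, and it is at least $MT\Psi$ whenever a wrong model survives past the identification period. These properties give a self-contained proof under the original assumptions, with a smaller constant. The identification guarantees follow from the same potential and are no longer needed as inputs.

## Electronic Companion

We prove the three statements in order. The first proof uses only the assumptions and definitions above.

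**Proof of Theorem 1.**

*Step 1: The potential has mean at most one.* By (2), the number $\lambda=4\Psi/c$ satisfies $\lambda b\le1$ and $\lambda^2v^2/2\le\Psi$. Let $\mathcal F_t$ be the history up to and including the choice of $p_t$. Given $\mathcal F_t$, the increment $S_{t+1}-S_t$ is the sum of the $N_t$ independent terms $\mu_t(p_t;\theta^0)-D_{ti}$. Hence (1) gives, for either sign,
$$\mathbb E\big[e^{\pm\lambda S_{t+1}}\mid\mathcal F_t\big]\le e^{\Psi N_t}\,e^{\pm\lambda S_t}.$$
Averaging over the two signs yields $\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t$. Therefore $\mathbb E[W_t]\le W_1=1$.

*Step 2: A surviving wrong model makes the potential large.* Let $t\ge\tilde t$. Then $L/n_t\le\Psi$, so (2) gives
$$\Phi_t\le\max\{\sqrt{2v^2\Psi},\,2b\Psi\}\le c/2.$$
Suppose that $\mathcal U_t$ contains some $\theta\ne\theta^0$. By Assumption 2, the triangle inequality, and (3), in that order,
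$$c\ \le\ \frac{|\chi_t(\theta)-\chi_t(\theta^0)|}{n_t}\ \le\ \xi_t(\theta)+\xi_t(\theta^0)\ \le\ \max\{c/2,\ \xi_t(\theta^0)\}+\xi_t(\theta^0).$$
This forces $\xi_t(\theta^0)\ge c/2$, that is, $\lambda|S_t|\ge2\Psi n_t$. Since $\cosh x\ge e^{|x|}/2$,
$$W_t\ \ge\ \tfrac12e^{\Psi n_t}\ \ge\ \tfrac12e^{L}\ =\ MT\Psi.$$

*Step 3: Charge the loss to the potential.* If the nonempty set $\mathcal U_t$ contains no wrong model, then it equals $\{\theta^0\}$ and $\Delta_t=0$. By Step 2, we thus have $\Delta_t\le K_1W_t/(MT\Psi)$ on every sample path, for all $t\ge\tilde t$. Using $\Delta_t\le K_1$ in the earlier periods, and then Step 1,
$$\mathrm{Reg}(\pi^{ARL})\ \le\ K_1n_{\tilde t}+\frac{K_1}{MT\Psi}\sum_{t=\tilde t}^{T}N_t\,\mathbb E[W_t]\ \le\ K_1n_{\tilde t}+\frac{K_1}{T\Psi}.$$
If $\tilde t=T+1$, the sum is empty and the first inequality suffices. Otherwise, Assumption 3 gives $1/\Psi\le L/\Psi\le n_{\tilde t}$. $\square$

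**Proof of Corollary 1.** Replace $(c,\Psi)$ by $(g,\Psi(g))$ in (2) and (4), leaving $L$ and the sets $\mathcal U_t$ unchanged. Steps 1 and 2 do not depend on the policy. Step 1 shows that the resulting $W_t$ is a nonnegative supermartingale with $W_1=1$. Step 2 shows that $W_t\ge e^L/2$ whenever $n_t\ge L/\Psi(g)$ and $\mathcal U_t$ meets $\Theta_g$.

Ville's inequality (Ville 1939) states that every nonnegative supermartingale starting at 1 satisfies $\mathbb P(\max_tW_t\ge a)\le1/a$ for $a>0$. Take $a=e^L/2=MT\Psi(c)$. $\square$

**Proof of Proposition 1.** Write $q_n:=\mathbb P(X_1+\dots+X_n>cn/2)$. Take $T=2$, $\mathcal P=\{1,2\}$, and $\Theta=\{\theta^0,\theta^1\}$. In both periods, let the mean demands at the two prices be $(5c/2,\,c)$ under $\theta^0$ and $(7c/2,\,2c)$ under $\theta^1$. Then Assumption 2 holds. The unique optimal price is 1 under $\theta^0$ and 2 under $\theta^1$. Posting price 2 loses $K_1=c/2$ per customer.

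Set $N_1=n$ and $N_2=M-n$, where $M=\lfloor e^{n\Psi}/(4\Psi)\rfloor$. For large $n$, we have $M>n$ and $1\le L\le n\Psi$. Thus Assumption 3 holds, $\tilde t=2$, and $\Phi_2\le c/2$.

With probability $q_n$, the average noise $x$ in period 1 exceeds $c/2$. In that case $\xi_2(\theta^0)=x>\Phi_2$ and $\xi_2(\theta^1)=|c-x|<x$. Hence $\mathcal U_2=\{\theta^1\}$ and $p_2=2$. The assumed regret bound now gives
$$K_1(M-n)\,q_n\le2K_1n,$$
so $\limsup_{n}q_n^{1/n}\le e^{-\Psi}$.

Finally, fix any $n\ge1$. Splitting $kn$ terms into $k$ independent blocks shows that $q_n^k\le q_{kn}$. Taking $k$-th roots and letting $k\to\infty$ gives $q_n\le e^{-n\Psi}$. $\square$
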